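# The Reach of PAC-Reasoning with Definite Rules in Relational Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many constants may be needed to prove a conclusion that a training example justifies. We consider a fixed set of definite rules with heads of arity at most $r$, positive evidence, and inference methods that predict atoms and use the training example only to check the rules. If the rules hold on a training example with $n$ constants, the worst-case answer at fixed confidence is $\Theta(n^{r+1})$. Every such method with a PAC error bound is contained in $k$-entailment for some $k=O(n^{r+1})$, up to as many atoms as it is allowed to get wrong. Conversely, for a suitable theory and large test examples, there are atoms that can be predicted with error rate $O(1/n)$ although all their proofs mention $\Omega(n^{r+1})$ constants. Earlier guarantees required $k\le n$.

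## 1 INTRODUCTION

This paper is about the limits of predicting missing facts with rules that have been checked only on a sample. Kuželka, Wang, Davis and Schockaert [13] showed that classical inference from such rules can be almost entirely wrong. They proposed two weaker relations. The first, *$k$-entailment*, admits only proofs that mention at most $k$ constants. The second, *voting entailment*, also asks for many such proofs. For a training example with $n$ constants, their PAC bounds depend on $\lfloor n/k\rfloor$, so they say nothing once $k>n$.

It is natural to suspect that $n$ is the true limit, since a larger proof does not even fit into the training example. One might instead suspect that there is no limit, and that a more careful method could safely draw conclusions that need arbitrarily large proofs. We show that both guesses are wrong for definite rules and positive evidence.

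Suppose the rules have heads of arity at most $r$ and training error at most $\varepsilon$, and we want confidence $1-\delta$. Our main result is that the limit lies at

$$k=\Theta(1/\rho),\qquad\text{where}\quad \rho=\varepsilon+\frac{\ln(1/\delta)}{n^{r+1}} .$$

This holds for large $n$, for $\varepsilon$ below a constant, and for $\ln 2\le\ln(1/\delta)\le n/\ln^3 n$. The hidden constants depend only on the theory. The result has two parts.

- **No method goes further** (Theorem 2). Consider any method that predicts atoms, uses the training example only to check the training error, and is guaranteed to make at most $f$ mistakes. All but $f$ of its predictions are $k$-entailed for some $k=O(1/\rho)$, and all but $4f$ win a majority vote.
- **The limit is attained** (Theorem 5). For each $r$ there is a theory for which, on large test examples, a method with guaranteed error rate $O(\varepsilon+\ln(1/\delta)/n)$ predicts a unary atom for an eighth of all constants. Every proof of each of these atoms mentions $\Omega(1/\rho)$ constants.

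For knowledge graphs, where $r=2$, an error-free training example with $n$ entities can thus justify conclusions that need order $n^3$ entities to prove. On our example with $\varepsilon=0$, the bounds of [13] cannot give a comparable guarantee, even if the rules are replaced by any other theory (Theorem 7).

**Technical contributions.** The upper bound rests on a possible world, built from a random set of constants, that contains only facts with small proofs but whose rule violations are hard to sample. The lower bound rests on an encoding of a fault-tolerant monotone circuit as relational evidence. The encoding lets a sample of $n$ constants check a circuit with order $n^{r+1}$ inputs.

## 2 PRELIMINARIES

We use a function-free first-order language whose predicates have arity at least one. A *definite theory* $\Phi$ is a finite non-empty set of constant-free, universally quantified rules $\beta_1\wedge\dots\wedge\beta_m\Rightarrow\alpha$, where $\alpha$ and the $\beta_i$ are atoms. A *head atom* is a ground atom whose predicate occurs in the head of a rule. We write $h$ for the number of such predicates and $r$ for their largest arity. We fix $v\ge r$ such that no rule has more than $v$ variables.

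A *$q$-random subset* $R$ of a finite set contains each element independently with probability $q$. We use two standard inequalities.

*Harris' inequality* [8]. If $B_1,\dots,B_m$ are increasing events determined by $R$, then none of them occurs with probability at least $\prod_i(1-P[B_i])$.

*Janson's inequality* [11, Theorem 2.14]. Let $X$ count the members of a set family $\mathcal V$ that are contained in $R$, and let $\mu=\mathbb E[X]$. Let $\Delta$ be the sum of $q^{|V\cup V'|}$ over all ordered pairs of intersecting members, including $V=V'$. Then $P[X\le\mu/2]\le\exp(-\mu^2/(8\Delta))$.

## 3 PROBLEM SETTING

We first recall the setting of [13]. An *example* $\Omega$ consists of a finite set $\mathcal C$ of constants and a set of ground atoms over $\mathcal C$. All other atoms are false. The *fragment* $\Omega\langle S\rangle$ is the restriction of $\Omega$ to $S\subseteq\mathcal C$. We write $Q_{\Omega,k}(\Phi)$ for the fraction of size-$k$ sets $S$ with $\Omega\langle S\rangle\models\Phi$.

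*Evidence* over $\mathcal C$ is a consistent set $E$ of ground literals, and $E\langle S\rangle$ is its restriction to $S$. It is *positive* if it contains only atoms. A *completion* of $E$ is an example over $\mathcal C$ that satisfies $E$.

**Definition 1 (Entailment relations [13]).** Let $|\mathcal C|=u\ge k$ and let $l$ be a ground literal of arity $a\le k$. It is *$k$-entailed* by $\Phi$ and $E$ if there is a set $S\supseteq\mathrm{const}(l)$ of at most $k$ constants such that $E\langle S\rangle\cup\Phi$ is consistent and entails $l$. A size-$k$ set *votes* for $l$ if it contains such an $S$. The literal is *entailed by voting* with parameters $k$ and $\gamma$ if it has at least $\max\{1,\gamma u^{k-a}\}$ votes.

We call $l$ *majority entailed* if at least half of the size-$k$ supersets of $\mathrm{const}(l)$ vote for it. This implies entailment by voting with $\gamma=\binom{u-a}{k-a}/(2u^{k-a})$.

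The training example $\Upsilon$ and the test example $\Gamma$ are fragments of an unknown example $\aleph$, induced by uniformly sampled sets of $n$ and $u$ constants. We assume $v\le n\le u$. An arbitrary masking process $\kappa$ reveals evidence $\kappa(\Gamma)$ that is true in $\Gamma$.

Throughout, $0\le\varepsilon\le1$, $0<\delta\le1/2$, and

$$\lambda=\ln(1/\delta),\qquad \rho=\varepsilon+\lambda/n^{r+1}.$$

We say that $\Upsilon$ *accepts* $\Phi$ if $Q_{\Upsilon,v}(\Phi)\ge1-\varepsilon$. For $\varepsilon=0$ this means $\Upsilon\models\Phi$. We write $\pi(\Omega)$ for the probability that a uniformly sampled size-$n$ fragment of $\Omega$ accepts $\Phi$.

**Definition 2 (Inference method).** An *inference method* is any function $\mathcal I$ that maps a domain of size $u$ and evidence $E$ over it to a set $\mathcal I(E)$ of head atoms. It may depend on $\Phi,n,\varepsilon$ and $\delta$. It has *error bound* $f$ if, for all $\aleph$ and $\kappa$,

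$$P\big[\Upsilon\text{ accepts }\Phi\text{ and more than }f\text{ atoms of }\mathcal I(\kappa(\Gamma))\text{ are false in }\Gamma\big]\le\delta .$$

Theorems 15 and 16 of [13] give guarantees of this kind. The next definition describes which predictions can have one.

**Definition 3 (Certified set).** A set $L$ of head atoms is *$(\delta,f)$-certified* by $E$ if every completion $\Omega$ of $E$ with $\pi(\Omega)>\delta$ falsifies at most $f$ atoms of $L$.

**Lemma 1.** *(a) If $\mathcal I$ has error bound $f$, then $\mathcal I(E)$ is $(\delta,f)$-certified by $E$ for every $E$.*

*(b) If $\mathcal I(E)$ is $(\delta/2,f)$-certified by $E$ for every $E$, and $\lfloor u/n\rfloor\ge2\lambda/\delta^2$, then $\mathcal I$ has error bound $f$.*

*Proof.* For (a), given a completion $\Omega$, take $\aleph=\Gamma=\Omega$ and $\kappa(\Omega)=E$.

For (b), there is nothing to prove if $\pi(\aleph)\le\delta$. Otherwise, more than $f$ errors can occur only if $\pi(\aleph)-\pi(\Gamma)\ge\delta/2$. Theorem 10 of [13] states that

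$$P[Q_{\aleph,k}(\varphi)-Q_{\Gamma,k}(\varphi)\ge t]\le\exp(-2\lfloor u/k\rfloor t^2)$$

for every closed constant-free formula $\varphi$. Add an $n$-ary predicate to $\aleph$ that holds exactly of the enumerations of accepting size-$n$ sets, and let $\varphi$ say that this predicate is non-empty. Then $Q_{\cdot,n}(\varphi)=\pi(\cdot)$. The probability in question is therefore at most $\exp(-\lfloor u/n\rfloor\delta^2/2)\le\delta$. ∎

The empty set is always certified. So for large $u$, every $(\delta/2,f)$-certified set is the output of some method with error bound $f$.

**Example 1.** Let $\varepsilon=0$ and $\Phi=\{sm(X)\wedge fr(X,Y)\Rightarrow sm(Y)\}$. Divide the domain into $m$ equal groups. In each group, half of the people are known to smoke and to be friends with everyone in the other half. The conclusion that the others smoke is majority entailed only if $k\ge m$.

Nevertheless, for fixed $\delta$ these conclusions are certified with $o(u)$ errors whenever $m=o(n^2)$. By the birthday paradox, the training example contains many pairs of friends. Formally, if $\eta u$ people do not smoke, Lemma 3 below applies with $\Lambda=\min\{\eta n/2,\eta n^2/(8m)\}$. Each conclusion here still has a proof with two constants. Section 5 gives an example with no small proofs at all.

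## 4 A LIMIT FOR ALL INFERENCE METHODS

In this section $\Phi$ is a definite theory and, except in Example 4, $E$ is positive. We construct a completion that is often accepted although all of its head atoms have small proofs. A method with an error bound cannot predict much outside such a completion.

### 4.1 COMPLETIONS BUILT FROM A RANDOM SET

For $S\subseteq\mathcal C$, let $\mathrm{cl}(S)$ be the least model of $E\langle S\rangle\cup\Phi$ over the domain $S$. It consists of the atoms over $S$ that $E\langle S\rangle\cup\Phi$ entails. Define

$$\Omega_S=\{\alpha:\alpha\in\mathrm{cl}(S\cup\mathrm{const}(\alpha))\}.$$

This is a completion of $E$, and it grows with $S$. Its head atoms are $(|S|+r)$-entailed.

Suppose that $\Omega_S\langle R\rangle$ violates a ground rule. The body of that rule lies in $\mathrm{cl}(S\cup R)$, and hence so does its head. Thus some head atom $\alpha$ satisfies

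$$\mathrm{const}(\alpha)\subseteq R\quad\text{and}\quad\alpha\in\Omega_{S\cup R}\setminus\Omega_S. \tag{1}$$

For a random set $R$, let $Y(S)$ be the expected number of head atoms that satisfy (1).

**Lemma 2.** *Let $R$ be either a uniform size-$v$ subset or a $q$-random subset of $\mathcal C$, and let $\nu$ be the expected number of head atoms over $R$. Let $S_i$ be the union of the first $i$ of a sequence of independent copies of $R$. Let $S=S_i$ for an independent uniform $i\in\{0,\dots,J-1\}$. Then $\mathbb E[Y(S)]\le\nu/J$.*

*Proof.* Fix $\alpha$ and $S$. The event $\alpha\in\Omega_{S\cup R}\setminus\Omega_S$ depends only on $R\setminus\mathrm{const}(\alpha)$ and is increasing in this set.

Conditioning on $\mathrm{const}(\alpha)\subseteq R$ does not make the event more likely. In the $q$-random case, the conditioning leaves the distribution of $R\setminus\mathrm{const}(\alpha)$ unchanged. In the uniform case, this set is uniform given its size, and the conditioning makes the size as small as possible. Hence (1) has probability at most

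$$P[\mathrm{const}(\alpha)\subseteq R]\cdot P[\alpha\in\Omega_{S\cup R}\setminus\Omega_S].$$

The average of the second factor over $S$ is $\frac1J\sum_{i<J}P[\alpha\in\Omega_{S_{i+1}}\setminus\Omega_{S_i}]$. These events are disjoint, so the average is at most $1/J$. Summing over $\alpha$ completes the proof. ∎

### 4.2 COMPLETENESS OF $k$-ENTAILMENT AND VOTING

**Theorem 2.** *Let $\Phi$ be a definite theory, let $\lambda\le n/8$, and let*

$$k\ \ge\ r+h\cdot\min\left\{\frac{32\,v^{r+1}}{\varepsilon},\ \frac{512\cdot3^r\,n^{r+1}}{\lambda}\right\},$$

*where the first term is infinite if $\varepsilon=0$. Let $E$ be positive evidence over $u\ge k$ constants, and let $L$ be $(\delta,f)$-certified by $E$. Then all but at most $f$ atoms of $L$ are $k$-entailed, and all but at most $4f$ are majority entailed with parameter $k$. In particular, this holds for $L=\mathcal I(E)$ whenever $\mathcal I$ has error bound $f$.*

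*Proof.* Call $S$ *good* if $|S|\le k-r$ and $\pi(\Omega_S)>\delta$. We first choose $R$ and $J$ in Lemma 2 so that $S$ is good with probability at least $3/4$.

*Case 1: the first term attains the minimum.* Let $R$ be a uniform size-$v$ set and let $J=\lceil32hv^r/\varepsilon\rceil$. Then $|S|\le v(J-1)\le k-r$. Since $\nu\le hv^r$, Markov's inequality gives $Y(S)\le\varepsilon/4$ with probability at least $7/8$.

For such an $S$, (1) gives $1-Q_{\Omega_S,v}(\Phi)\le\varepsilon/4$. The left side is the expected training error on a size-$n$ fragment of $\Omega_S$. A second use of Markov's inequality gives $\pi(\Omega_S)\ge3/4>\delta$.

*Case 2: the second term attains the minimum.* Now $u\ge k\ge4n$. Let $R$ be $q$-random with $q=2n/u\le1/2$. Each argument of an atom either repeats an earlier argument or is a new constant, so $\nu\le h(qu+r)^r\le h(3n)^r$. Let $J=\lceil64h(3n)^r/\lambda\rceil$. Then

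$$\mathbb E[Y(S)]\le\lambda/64,\qquad \mathbb E|S|\le n(J-1)\le(k-r)/8 .$$

With probability at least $3/4$ we therefore have both $Y(S)\le\lambda/8$ and $|S|\le k-r$. Fix such an $S$.

The events (1) are increasing in $R$, and each has probability at most $q\le1/2$. Since $1-x\ge\exp(-2x)$ on $[0,1/2]$, Harris' inequality gives

$$P[\Omega_S\langle R\rangle\models\Phi]\ge\exp(-2Y(S))\ge\delta^{1/4}.$$

By the Chernoff bound, $P[|R|<n]\le\exp(-n/4)\le\delta^2$. Given $|R|\ge n$, a uniform size-$n$ subset of $R$ is a uniform size-$n$ subset of $\mathcal C$. Its fragment satisfies $\Phi$ whenever the fragment of $R$ does. Hence $\pi(\Omega_S)\ge\delta^{1/4}-\delta^2>\delta$, using $\delta\le1/2$.

*Conclusion.* For good $S$ we have $|L\setminus\Omega_S|\le f$, and all head atoms of $\Omega_S$ are $k$-entailed. This proves the first claim.

Now let $\alpha\in L$ not be majority entailed. The distribution of $S$ is invariant under permutations of $\mathcal C$. So, given $|S|\le k-r$, adding random constants to $S\cup\mathrm{const}(\alpha)$ yields a uniform size-$k$ superset of $\mathrm{const}(\alpha)$. This set votes for $\alpha$ if $\alpha\in\Omega_S$. It follows that $P[S\text{ good},\ \alpha\in\Omega_S]<1/2$, and thus $P[S\text{ good},\ \alpha\notin\Omega_S]>1/4$. The latter probabilities sum to at most $f$ over $\alpha\in L$, so there are at most $4f$ such atoms. ∎

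The next remark shows that an example matching Theorem 2 at $\varepsilon=0$ and fixed $\delta$ must have branching proofs.

**Remark 3.** Suppose each rule body contains at most one atom with a head predicate. Let $\Omega^t$ be the result of $t$ rounds of forward chaining from $E$. A fragment of $\Omega^t$ violates $\Phi$ only if some atom of $\Omega^{t+1}\setminus\Omega^t$ has all its constants in the fragment. There are at most $hn^r$ head atoms over a size-$n$ set, so $\pi(\Omega^t)\ge3/4$ for some $t<4hn^r$. The head atoms of $\Omega^t$ are $(r+vt)$-entailed. The first claim of Theorem 2 therefore holds with $k=O(n^r)$.

The restriction to positive information cannot simply be dropped.

**Example 4.** Let $\varepsilon=0$ and $\Phi=\{p(X)\wedge p(Y)\Rightarrow s(X,Y)\}$, and let the evidence be $\neg s(c,c')$ for all $c\ne c'$. An accepting fragment has at most one $p$-atom. A completion with $\eta u$ such atoms thus has $\pi\le2(1-\eta)^{\lfloor n/2\rfloor}$. So predicting $\neg p(c)$ for every $c$ makes $O(\lambda u/n)$ errors in every completion with $\pi>\delta$. Yet none of these literals is even classically entailed.

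## 5 REACHING THE LIMIT

We now show that Theorem 2 is tight. Section 5.1 gives a condition under which the training example detects very rare violations. Section 5.2 describes the construction and Section 5.3 analyses it. Section 5.4 compares the result with what voting can achieve.

### 5.1 DETECTING RARE VIOLATIONS

From now on, let $q=n/(2u)$.

**Definition 4 (Spread family).** A non-empty family of subsets of $\mathcal C$ is *$\Lambda$-spread* if every non-empty set $T$ is contained in at most a fraction $q^{|T|}/\Lambda$ of its members.

**Lemma 3.** *Let $\Phi$ be a definite theory and $1\le b\le v$. Let $\mathcal V$ be a $\Lambda$-spread family of size-$b$ sets, each inducing a fragment of $\Omega$ that violates $\Phi$. If $|\mathcal V|\ge2^{b+1}\varepsilon u^b$, then $\pi(\Omega)\le2\exp(-\Lambda/2^{b+3})$.*

*Proof.* Let $X(S)$ count the members of $\mathcal V$ inside $S$, and let $\mu=|\mathcal V|q^b\ge2\varepsilon n^b$. Supersets of violating sets are violating. So the training error on a size-$n$ set $S$ is at least $X(S)/\binom nb$, and acceptance implies $X(S)\le\mu/2$.

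Let $R$ be $q$-random. Since $P[|R|\le n]\ge1/2$ and $X$ is increasing, $\pi(\Omega)\le2P[X(R)\le\mu/2]$. In Janson's inequality we have

$$\Delta\le\sum_{V\in\mathcal V}\ \sum_{\emptyset\ne T\subseteq V}\frac{|\mathcal V|\,q^{|T|}}{\Lambda}\,q^{2b-|T|}\le\frac{2^b\mu^2}{\Lambda},$$

which gives the bound. ∎

### 5.2 THE CONSTRUCTION

Fix $r\ge1$. We use a circuit of majority gates whose levels shrink geometrically towards a single output. Let $\mathcal T_j$ be a set of size $4^j$. The gates of level $j$ are the elements of $\mathcal T_j^r$. Given maps $\sigma_{j,1},\dots,\sigma_{j,d}:\mathcal T_j\to\mathcal T_{j+1}$, the gate $\mathbf t\in\mathcal T_j^r$ has one input for each $\mathbf s\in[d]^r$, namely

$$\sigma_{j,\mathbf s}(\mathbf t)=(\sigma_{j,s_1}(t_1),\dots,\sigma_{j,s_r}(t_r)).$$

**Lemma 4.** *There are an even number $d=d(r)$ and injective maps $\sigma_{j,1},\dots,\sigma_{j,d}$, for all $j\ge0$, with the following property. If $B\subseteq\mathcal T_{j+1}^r$ has density at most $1/4$, then at most $1/8$ of the gates in $\mathcal T_j^r$ have at least half of their inputs in $B$.*

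*Proof.* This is a standard use of expanders, given in the appendix. ∎

**The theory.** Write $\mathbf X=(X_1,\dots,X_r)$, and similarly for $\mathbf Y$. The theory $\Phi_r$ has the following rules, for all $\mathbf s\in[d]^r$ and all $\Sigma\subseteq[d]^r$ of size $d^r/2$:

$$\begin{aligned}
src(W)\wedge\textstyle\bigwedge_i link_i(W,X_i)&\Rightarrow p(\mathbf X),\\
p(\mathbf Y)\wedge\textstyle\bigwedge_i wire_{s_i}(X_i,Y_i)&\Rightarrow p_{\mathbf s}(\mathbf X),\\
\textstyle\bigwedge_{\mathbf s\in\Sigma}p_{\mathbf s}(\mathbf X)&\Rightarrow p(\mathbf X),\\
p(\mathbf X)\wedge\textstyle\bigwedge_i out(W,X_i)&\Rightarrow goal(W).
\end{aligned}$$

It depends only on $r$. Its largest head arity is $r$, and we take $v=2r$.

**The constants.** Let $\ell\ge1$, $M=4^\ell$ and $u\ge32rM^r$. Put $A=64r$ and $w_j=1/\min\{j+1,\ell-j+1\}^2$ for $0\le j\le\ell$. Then $w_0=w_\ell=1$ and $\sum_jw_j<4$. Choose the following disjoint subsets of $\mathcal C$:

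- a block $V_{i,j,t}$ of size $c_j=\lceil w_ju/(A4^j)\rceil$ for each $i\in[r]$, $0\le j\le\ell$ and $t\in\mathcal T_j$;
- a block $Z_{\mathbf t}$ of size $\lceil u/(8M^r)\rceil$ for each $\mathbf t\in\mathcal T_\ell^r$;
- a set $G$ of size $\lceil u/8\rceil$.

Their union $U$ has size at most $(u/16+4rM/3)+(u/8+M^r)+(u/8+1)\le u/2$. Let $Z=\bigcup_{\mathbf t}Z_{\mathbf t}$ and $V_{i,j}=\bigcup_tV_{i,j,t}$. Then $N_j:=|V_{i,j}|\ge w_ju/A$.

A *level-$j$ tuple* is an element $\mathbf x$ of $V_{1,j}\times\dots\times V_{r,j}$. It *represents* the gate $\mathbf t$ for which $x_i\in V_{i,j,t_i}$ for all $i$. All gates of a level have equally many representatives.

**The evidence.** The evidence $E$ contains:

- $src(z)$ for $z\in Z$;
- $link_i(z,x)$ for $z\in Z_{\mathbf t}$ and $x\in V_{i,\ell,t_i}$;
- $wire_m(x,y)$ for $m\in[d]$, $x\in V_{i,j,t}$ and $y\in V_{i,j+1,\sigma_{j,m}(t)}$;
- $out(g,x)$ for $g\in G$ and $x\in V_{i,0}$.

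It also contains a copy of all these atoms, except the $src$-atoms, on a disjoint copy $U'$ of $U$. The copy matters only in Theorem 7.

Let $L=\{goal(g):g\in G\}$. The least model of $E\cup\Phi_r$ is a completion with $\pi=1$, and its $goal$-atoms are exactly those in $L$.

**Lemma 5.** *If $k\le M^r/4$, no $goal$-atom is $k$-entailed by $\Phi_r$ and $E$.*

*Proof.* Let $|S|\le M^r/4$. By induction on derivations, every atom $p(\mathbf x)$ or $p_{\mathbf s}(\mathbf x)$ in $\mathrm{cl}(S)$ concerns a level-$j$ tuple for some $j$. Let $B_j$ be the set of level-$j$ gates that have a representative $\mathbf x$ with $p(\mathbf x)\in\mathrm{cl}(S)$.

A gate $\mathbf t$ is in $B_\ell$ only if $S$ meets $Z_{\mathbf t}$, so $B_\ell$ has density at most $1/4$. For $j<\ell$, a gate is in $B_j$ only if at least half of its inputs are in $B_{j+1}$. By Lemma 4, every $B_j$ has density at most $1/4$. Level $0$ has a single gate, so $B_0$ is empty and the last rule never applies. ∎

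### 5.3 CERTIFIED CONCLUSIONS WITHOUT SMALL PROOFS

**Theorem 5.** *For every $r\ge1$ there are $c,C,n_0>0$ such that the following holds for $\Phi_r$. Let $n\ge n_0$, $\varepsilon\le c$, $\lambda\le n/\ln^3n$ and $u\ge\max\{n,1/\rho\}$. Then there are positive evidence $E$ over $u$ constants, consisting of unary and binary atoms, and a set $L$ of at least $u/8$ $goal$-atoms such that:*

*(a) $L$ is $(\delta/2,f)$-certified by $E$, where $f=C(\varepsilon+\lambda/n)u$;*

*(b) no atom of $L$ is $k$-entailed for any $k\le c/\rho$.*

*If also $\lfloor u/n\rfloor\ge2\lambda/\delta^2$, then some inference method with error bound $f$ outputs $L$ on $E$.*

*Proof.* Put

$$\theta=\frac1{16(1+2d^r)},\qquad\Lambda=\frac{3\cdot2^{2r+3}\lambda}{\theta}\ge1 .$$

Let $\xi\le1/(32r)$ be a small positive constant, depending only on $r$, which is fixed in Step 1. Let $c=\xi/4^{r+1}$, and choose $n_0$ last. Take the largest $\ell$ such that $M=4^\ell$ satisfies $M^r\le\xi/\rho$. For large $n$ we have $1\le\ell=O(\ln n)$ and $u\ge32rM^r$, so the construction applies. Since $M^r/4>c/\rho$, part (b) follows from Lemma 5. The last claim follows from (a) and Lemma 1.

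To prove (a), let $\Omega$ be a completion of $E$ with $\pi(\Omega)>\delta/2$. Since $2\delta^3\le\delta/2$, Lemma 3 implies:

> (∗) For $b\le2r$, there is no $\theta\Lambda$-spread family of at least $2^{b+1}\varepsilon u^b$ violating size-$b$ sets.

*Step 1: every part of the circuit has few faults.* Consider the following families, for $j<\ell$ and $\mathbf s\in[d]^r$. We identify a tuple with its set of entries.

- The *gate family* of level $j$ consists of the level-$j$ tuples $\mathbf x$. A member is *faulty* if $p(\mathbf x)$ is false although $p_{\mathbf s}(\mathbf x)$ is true for at least half of all $\mathbf s$.
- The *wire family* of $(j,\mathbf s)$ consists of the sets $\mathbf x\cup\mathbf y$, where $\mathbf x$ represents a level-$j$ gate $\mathbf t$ and $\mathbf y$ represents $\sigma_{j,\mathbf s}(\mathbf t)$. A member is faulty if $p(\mathbf y)$ is true and $p_{\mathbf s}(\mathbf x)$ is false.
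- The *input family* consists of the sets $\{z\}\cup\mathbf x$, where $z\in Z_{\mathbf t}$ and $\mathbf x$ represents the level-$\ell$ gate $\mathbf t$. A member is faulty if $p(\mathbf x)$ is false.

Every faulty member violates $\Phi_r$. We show that all these families are $\Lambda$-spread and large.

Since $\ell=O(\ln n)$ and $\lambda\le n/\ln^3n$, for large $n$ and all $j\le\ell$ we have

$$qN_j\ge\frac{n}{2A(\ell+1)^2}\ge4\Lambda. \tag{2}$$

For $m=\ell-j\ge1$ we have $w_jw_{j+1}\ge1/(m(m+1))^2$ and $m(m+1)\le3\cdot2^{m-1}$. Therefore

$$N_jc_{j+1}\ge\frac{w_jw_{j+1}4^{m-1}u^2}{A^2M}\ge\frac{u^2}{9A^2M}. \tag{3}$$

The choice of $M$ gives $M^r\le\xi n^{r+1}/\lambda$. As $\lambda\le n$, it also gives $M\le\xi^{1/r}n^2/\lambda$. So for small enough $\xi$,

$$q^2N_jc_{j+1}\ge\frac{n^2}{36A^2M}\ge\Lambda, \tag{4}$$

$$q|Z|\,(qc_\ell)^m\ge\frac n{16}\Big(\frac{n}{2AM}\Big)^m\ge\Lambda\qquad(0\le m\le r). \tag{5}$$

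For (5) it suffices to check $m=0$, which holds for large $n$, and $m=r$, which holds for small $\xi$.

A random member of a gate family consists of $r$ independent constants, each uniform on a set of size $N_j$. This family is $\Lambda$-spread by (2).

A random member of a wire family consists of $r$ independent pairs $(x_i,y_i)$. A given value of $x_i$ has probability $1/N_j$. A given value of $y_i$ has probability at most $4/N_{j+1}$, because $\sigma_{j,s_i}$ is injective. A given pair has probability at most $1/(N_jc_{j+1})$. This family is $\Lambda$-spread by (2) and (4).

In a random member of the input family, the $x_i$ are independent and uniform on sets of size $N_\ell$. A given $z$ together with $m$ given entries of $\mathbf x$ has probability at most $1/(|Z|c_\ell^m)$. This family is $\Lambda$-spread by (2) and (5).

The three kinds of families have sizes $N_j^r$, $(N_jc_{j+1})^r$ and $|Z|c_\ell^r$. By (3) and $w_j\ge1/M$, each size is at least $c'u^b/M^r\ge c'\varepsilon u^b/\xi$. Here $b$ is the size of the members and $c'=(9A^2)^{-r}$. We choose $\xi$ so that also $\theta c'/\xi\ge2^{2r+1}$.

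If at least a fraction $\theta$ of some family were faulty, its faulty members would be $\theta\Lambda$-spread and would contradict (∗). So less than a fraction $\theta$ of each family is faulty.

*Step 2: the circuit corrects these faults.* Call a gate *off* if $p$ is false for more than half of its representatives, and *on* otherwise. We show by downward induction that at most $1/4$ of the gates of each level are off. At level $\ell$ the fraction is at most $2\theta\le1/4$, by Step 1 for the input family.

Assume the claim for level $j+1$. By Lemma 4, at least $7/8$ of the level-$j$ gates have more than half of their inputs on. Let $\mathbf x$ represent such a gate, and suppose $p(\mathbf x)$ is false. Then one of two things holds:

- $\mathbf x$ is faulty in the gate family. This applies to at most a fraction $\theta$ of all level-$j$ tuples.
- $p_{\mathbf s}(\mathbf x)$ is false for some $\mathbf s$ whose input is on. Then at least half of the members of the wire family of $(j,\mathbf s)$ that extend $\mathbf x$ are faulty. This applies to at most a fraction $2d^r\theta$ of all level-$j$ tuples.

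So the fraction of level-$j$ gates that are off is at most $1/8+2(1+2d^r)\theta=1/4$. In particular, the single gate of level $0$ is on.

*Step 3: few goals are false.* Let $G^-$ be the set of $g\in G$ for which $goal(g)$ is false. Consider the sets $\{g\}\cup\mathbf x$, where $g\in G^-$ and $\mathbf x$ is a level-$0$ tuple with $p(\mathbf x)$ true. They all violate the last rule. By Step 2 there are at least $|G^-|(u/A)^r/2$ of them.

In a random one, $g$ is uniform and independent of $\mathbf x$, and $m$ given entries of $\mathbf x$ have probability at most $2/N_0^m$. By (2), the family is $\Lambda$-spread if $q|G^-|\ge2\Lambda$. Hence (∗) implies

$$|G^-|\le\max\{4\Lambda u/n,\ 2^{r+3}A^r\varepsilon u\}\le C(\varepsilon+\lambda/n)u$$

for a constant $C$ that depends only on $r$. ∎

### 5.4 COMPARISON WITH VOTING

One could try to obtain $L$ by voting with a large $k$. The next proposition shows what this costs. Its first part is a variant of Example 3 of [13].

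**Proposition 6.** *Let $k\le u$ and consider the theory $\Phi_r$.*

*(a) If $k>8n$, neither $k$-entailment nor majority entailment has an error bound below $u$.*

*(b) If $k>n^2$, the same holds even when an atom must receive the votes of all size-$k$ supersets of its constants.*

*Proof.* Let $H$ be a graph on $\mathcal C$, possibly with loops. Let $\aleph=\Gamma$ consist of $src(x)$ and $out(x,y)$ for all $x,y$, and of $link_i(x,y)$ for all $i$ and all edges $xy$. Reveal all these atoms. All $u$ $goal$-atoms are false. A fragment without an edge satisfies $\Phi_r$, whereas a size-$k$ set with an edge votes for $goal(z)$ for each of its elements $z$.

For (a), let $H$ consist of $\lfloor u/(4n)\rfloor\ge u/(8n)$ loops. Then $\pi(\Gamma)\ge3/4$. A random size-$k$ set containing $z$ includes a loop with probability at least $1-(1-1/(8n))^{k-1}>1/2$.

For (b), let $H$ partition $\mathcal C$ into $n^2$ loopless cliques whose sizes differ by at most one. Then $\pi(\Gamma)\ge1-\binom n2/n^2>1/2$, and every size-$k$ set contains an edge. ∎

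One could instead keep $k\le n$ and learn other rules that give shorter proofs. The next theorem limits what this can achieve.

**Theorem 7.** *Let $\varepsilon=0$, let $n,\delta,u$ and $E$ be as in the proof of Theorem 5, with $n$ sufficiently large in terms of $r$, and let $\Gamma$ be the least model of $E\cup\Phi_r$. For every set $\Psi$ of closed constant-free formulas, every $1\le k\le n$ and every $\gamma\ge0$, the number of $goal$-atoms entailed by voting from $\Psi$ and $E$ is at most*

$$\Big(2\big(1-Q_{\Gamma,k}(\Psi)\big)+\frac{k\lambda}{2n}\Big)\frac{u^k\,k}{\max\{1,\gamma u^{k-1}\}} .$$

*Proof.* The proof is given in the appendix. ∎

The case $\gamma=0$ is $k$-entailment. Propositions 6 and 8 of [13] bound the number of *false* $goal$-atoms by $1-Q_{\Gamma,k}(\Psi)$ times the last fraction. Theorems 15 and 16 of [13] replace $1-Q_{\Gamma,k}(\Psi)$ by an upper estimate that is at least $\sqrt{k\lambda/(2n)}$. Whenever this estimate is valid, their error bound is therefore at least a third of the number of $goal$-atoms predicted. This holds for every hypothesis class.

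## 6 SUMMARY OF RESULTS

In this section $\delta$ is fixed, theories are definite and evidence is positive.

### 6.1 ZERO TRAINING ERROR

For $\varepsilon=0$ there are two different scales. Majority entailment can lose every guarantee once $k>8n$. To capture all certified conclusions, however, it needs $k=\Theta(n^{r+1})$ in the worst case. The exponent depends only on the arity of the heads. Longer rules affect only the constant.

For $r\ge2$ and large $n$, Theorem 5 and Proposition 6 show that no choice of $k$ and $\gamma$ closes this gap. Any choice that derives a single atom of $L$ from $\Phi_r$ has no error bound below $u$. For $r=1$ the same holds for all thresholds up to a majority.

Theorem 5 allows $u=\Theta(n^{r+1})$. Every proof of an atom of $L$ then mentions a constant fraction of the whole test example, while the error rate is $O(1/n)$.

### 6.2 NON-ZERO TRAINING ERROR

For small $\varepsilon>0$ the limit is $\Theta(\min\{1/\varepsilon,n^{r+1}\})$. The term of order $n^{-1/2}$ that arises when estimating accuracies does not appear in it.

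### 6.3 GUARANTEES BASED ON ACCURACY ALONE

Suppose that all we know about $\Gamma$, apart from the evidence, is $Q_{\Gamma,v}(\Phi)\ge1-\varepsilon'$. Case 1 of the proof of Theorem 2 then confines the guaranteed conclusions to $O(1/\varepsilon')$-entailment, up to the permitted number of errors. Even at zero training error, the estimates of [13] give only $\varepsilon'$ of order $1/n$. Reducing the training example to such an estimate therefore loses a factor of order $n^r$ in the worst case.

## 7 RELATED WORK

The closest work is [13], from which we take the setting and both entailment relations. Its estimates were extended to classes of finite VC dimension in [14], again in terms of $\lfloor n/k\rfloor$. A stratified form of $k$-entailment was used for rule learning in [18]. These papers study particular estimators and inference relations. We know of no earlier bound on proof size that applies to all inference methods in this setting, nor of a matching construction.

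In PAC-semantics [19], examples are drawn independently. Juba [12], Belle and Juba [3], and Ge and Juba [6] prove completeness relative to a class of proofs that is fixed in advance. Theorem 2 instead starts from the error guarantee and derives a bound on the proofs.

Extending a random set of elements to a global structure is a basic idea in property testing [7], used for satisfiability by Alon and Shapira [2]. Lemma 2 combines it with the familiar device of stopping an increasing process at a random time. A completion also resembles a certificate in the nondeterministic testing of Lovász and Vesztergombi [15]. That line of work concerns what random samples reveal, whereas Lemma 5 excludes proofs on every small set of constants. Adler et al. [1] test recursive queries, including monadic Datalog, under a different model of access to the data.

The circuit we use is of a known kind. Error reduction by majority gates wired along expanders goes back to Pippenger [16], and adversarial faults in each level were studied by Gál and Szegedy [5]. Shrinking levels also occur in the monotone majority circuits of Hoory, Magen and Pitassi [10]. Applying Janson's inequality to spread families is likewise standard; see, e.g., [17]. What we add is the representation of gates by tuples of constants, with block sizes that let one small fragment check every level.

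## 8 CONCLUSIONS

For definite rules and positive evidence, we have determined up to constant factors how large a proof a training example can justify, when that example is used only to check the rules. At zero training error and fixed confidence, the worst-case answer is $\Theta(n^{r+1})$ constants. The range $k\le n$ covered by earlier guarantees can thus be exceeded by a factor of order $n^r$, and by no more.

Several questions remain. Certified sets can be found by exhaustive search, but we have not given an efficient general procedure, and $\Phi_r$ has a large constant number of rules. It would be useful to have a natural tractable inference relation that has an error bound and derives the conclusions of Theorem 5. We also leave open the exact limit for the theories of Remark 3, and for learners that make unrestricted use of the training example.

## References

[1] I. Adler, C. Lutz, Q. Manière, M. Przybyłko, and L. Schulze. Property testing for recursive query languages. arXiv:2609.03908, 2026.

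[2] N. Alon and A. Shapira. Testing satisfiability. *Journal of Algorithms*, 47, 2003.

[3] V. Belle and B. Juba. Implicitly learning to reason in first-order logic. In *NeurIPS*, 2019.

[4] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22, 1981.

[5] A. Gál and M. Szegedy. Fault tolerant circuits and probabilistically checkable proofs. In *Structure in Complexity Theory*, 1995.

[6] L. Ge and B. Juba. Query-driven learning for lifted reasoning. arXiv:2610.34747, 2026.

[7] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 1998.

[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[9] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

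[10] S. Hoory, A. Magen, and T. Pitassi. Monotone circuits for the majority function. In *APPROX-RANDOM*, 2006.

[11] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[12] B. Juba. Implicit learning of common sense for reasoning. In *IJCAI*, 2013.

[13] O. Kuželka, Y. Wang, J. Davis, and S. Schockaert. PAC-reasoning in relational domains. In *UAI*, 2018. arXiv:1803.05768.

[14] O. Kuželka, Y. Wang, and S. Schockaert. VC-dimension based generalization bounds for relational learning. In *ECML PKDD*, 2018.

[15] L. Lovász and K. Vesztergombi. Non-deterministic graph property testing. *Combinatorics, Probability and Computing*, 22, 2013.

[16] N. Pippenger. On networks of noisy gates. In *FOCS*, 1985.

[17] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43, 2014.

[18] M. Svatoš, S. Schockaert, J. Davis, and O. Kuželka. STRiKE: Rule-driven relational learning using stratified $k$-entailment. In *ECAI*, 2020.

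[19] L. G. Valiant. Robust logics. *Artificial Intelligence*, 117, 2000.

## A OMITTED PROOFS

*Proof of Lemma 4.* We use the Gabber–Galil theorem [4] in the form of [9, Theorem 8.2]. For every $m$, there are eight permutations of $\mathbb Z_m^2$ whose averaging operator is symmetric and has norm at most $5\sqrt2/8<1$ on functions of mean zero.

Identify $\mathcal T_{j+1}$ with $\mathbb Z_m^2$ for $m=2^{j+1}$. Take all compositions of a fixed length, chosen in terms of $r$. This gives $d$ permutations, with $d$ a power of $8$, whose averaging operator has norm at most $\tau=2^{-r}/5$ on functions of mean zero. The same bound holds for the $r$-th tensor power $O$ of this operator. Identify $\mathcal T_j$ with any subset of $\mathcal T_{j+1}$ of size $4^j$, and let $\sigma_{j,1},\dots,\sigma_{j,d}$ be the restrictions of the permutations.

The fraction of inputs of $\mathbf t$ that lie in $B$ is $(O1_B)(\mathbf t)$. If $B$ has density $\beta\le1/4$, then $O1_B$ has mean $\beta$ and variance at most $\tau^2\beta(1-\beta)\le3\tau^2/16$ on $\mathcal T_{j+1}^r$. By Chebyshev's inequality, it reaches $1/2$ on at most a fraction $3\tau^2$ of $\mathcal T_{j+1}^r$. Those points make up at most a fraction $3\cdot4^r\tau^2=3/25<1/8$ of $\mathcal T_j^r$. ∎

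*Proof of Theorem 7.* We count the pairs $(S,g)$ such that $S$ votes for $goal(g)$. If $goal(g)$ is false in $\Gamma$, then $\Gamma\langle S\rangle\not\models\Psi$. So false $goal$-atoms receive at most $(1-Q_{\Gamma,k}(\Psi))\,k\binom uk$ votes in total. We will match almost every vote for a true $goal$-atom with a distinct vote for a false one.

Let $\iota$ exchange each constant of $U$ with its copy in $U'$ and fix all other constants. Call distinct constants $x,y$ *adjacent* if $y=\iota(x)$, or if a binary atom of $E$ has one argument in $\{x,\iota(x)\}$ and the other in $\{y,\iota(y)\}$. Given $g\in S$, let $K$ be the connected component of $g$ within $S$, and let $S'=(S\setminus K)\cup\iota(K)$.

No element of $S\setminus K$ equals or is adjacent to an element of $\iota(K)$. Hence $|S'|=k$, and $\iota(K)$ is the component of $\iota(g)$ within $S'$. The map $(S,g)\mapsto(S',\iota(g))$ is therefore an involution.

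Suppose $g\in G$ and $K$ avoids $Z\cup\iota(Z)$. Applying $\iota$ on $K$ and the identity on $S\setminus K$ is then an isomorphism from $E\langle S\rangle$ to $E\langle S'\rangle$. Since $\Psi$ has no constants, a vote of $S$ for $goal(g)$ gives a vote of $S'$ for the false atom $goal(\iota(g))$.

It remains to bound the fraction of sets $S$ that contain a path from $G$ to $Z\cup\iota(Z)$. Say that the constants of $V_{i,j}\cup\iota(V_{i,j})$ have level $j$. For large $n$ we have $\ell\ge2r$. On a shortest such path, the vertex before the last has level $\ell$, and levels change by at most one per step. So $S$ contains a path on $2r+1$ distinct constants whose levels are at least $\ell-2r$.

Blocks at these levels have size at most $16^ru/M$. Among these levels, a constant is adjacent only to its own copy and to the elements of at most $4d$ blocks, because the maps $\sigma_{j,m}$ are injective. There are thus at most $u(5d\,16^ru/M)^{2r}$ such paths. Each lies in a random size-$k$ set with probability at most $(k/u)^{2r+1}$. Since $k\le n$ and $M^r>\xi n^{r+1}/(4^r\lambda)$, the fraction in question is at most

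$$k\Big(\frac{5d\,16^r\,k}{M}\Big)^{2r}=O\Big(\frac{k\lambda^2}{n^2}\Big).$$

For large $n$ this is at most $k\lambda/(2n)$, because $\lambda\le n/\ln^3n$.

Each such set casts at most $k$ votes for $goal$-atoms. The total number of votes for $goal$-atoms is therefore at most

$$\Big(2\big(1-Q_{\Gamma,k}(\Psi)\big)+\frac{k\lambda}{2n}\Big)\,k\binom uk .$$

We bound $\binom uk$ by $u^k$ and divide by the $\max\{1,\gamma u^{k-1}\}$ votes that each entailed atom needs. ∎
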